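# A Sharp Threshold for Learning from Value Equivalence on the Policy Improvement Path

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A value equivalent (VE) model has to predict values correctly, though not necessarily transitions [7, 8]. Requiring this for every policy is a strong demand. The note [2] proposes requiring it only on the model's own *policy improvement path*, and Dabney et al. [3] make a similar proposal for representations. This weaker requirement does not restrict the environment: the values of $T$ policies span at most $T$ dimensions, however large the state space is.

The guarantees in [2] are stated in terms of the model's errors on the policies that the learner actually produces. They leave a basic question open: *if a class contains a model that is VE on its own path, can a good policy be found from polynomially many samples?* Sampling noise moves the learner off that path, to policies whose values the class need not represent. Each refit can then multiply the error by the square root of the dimension. The two neighboring assumptions give opposite answers. Representing the values of all policies is enough [9, 19], while representing the optimal values is not [16, 18].

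We answer the question for natural policy gradient (NPG) and for greedy policy iteration. With values normalized to $[0,1]$, the sample complexity jumps from polynomial to exponential when the NPG step size $\eta$ passes a constant multiple of $1-\gamma$.

- For $\eta\le(1-\gamma)/4$, value equivalence on the path suffices for every class of bounded eluder dimension (Theorem 1). No completeness, coverage or gap assumption is needed.
- For $K_0(1-\gamma)\le\eta\le1$, where $K_0$ is an absolute constant, every learner needs exponentially many samples, even under exact value equivalence (Theorem 2).
- For greedy policy iteration, exponentially many samples are needed even when the entire path is exactly linear in known features (Theorem 3).

Our learner does not fit the value of the policy it holds. It replays its past policies, with signs, to estimate the value of the policy it *would* hold had it made no errors. Earlier errors enter this estimate only quadratically, so they do not compound.

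## 2 Preliminaries

**Markov decision processes** here have finitely many states and actions, rewards $r\in[0,1]$, kernel $P$ and start state $s_0$. The discount is $\gamma\ge3/4$, and $H=1/(1-\gamma)$. Values are normalized, so $Q^\pi=(1-\gamma)r+\gamma PV^\pi\in[0,1]$. Unmarked norms are supremum norms.

**Natural policy gradient** starts from a known policy with $\pi_0(a|s)\ge e^{-B}$ and sets
$$\pi_{t+1}(a|s)\propto\pi_t(a|s)\,e^{\eta Q_t(s,a)},\qquad Q_t=Q^{\pi_t},\quad V_t=V^{\pi_t}.\tag{1}$$
This exact path is determined by the environment and is unknown to the learner.

**Value equivalence on the path** concerns a model $f$, meaning any rule that predicts $[0,1]$-valued action values. Running (1) with its predictions gives its own path $\pi^f_t$ and predicted values $Q^f_t$. We call $f$ *$\epsilon_0$-VE on its own path* if
$$\|Q^f_t-Q^{\pi^f_t}\|\le\epsilon_0\quad\text{for all }t<T.\tag{2}$$
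For a known class $\mathcal F$, write $\mathcal G_t=\{Q_t^f:f\in\mathcal F\}$. We assume these sets are closed.

**Eluder dimension** [13] measures the size of a class $\mathcal G$. Let $\|g\|_{\mathcal C}^2=\sum_{u\in\mathcal C}g(u)^2$. A point $u$ is $\varepsilon$-independent of $\mathcal C$ if some $g,g'\in\mathcal G$ satisfy $\|g-g'\|_{\mathcal C}\le\varepsilon<|g(u)-g'(u)|$. Then $\dim_E(\mathcal G,\alpha)$ is the greatest length of a sequence in which, for some $\varepsilon\ge\alpha$, each point is $\varepsilon$-independent of its predecessors. For the $[0,1]$-valued functions in a $d$-dimensional linear space, it is $O(d\log(d/\alpha))$.

**Simulators** answer a query $(s,a)$ with $r(s,a)$ and a sample $s'\sim P(\cdot|s,a)$. A *local simulator* accepts only states already seen, and a *generative model* accepts all states. A family of MDPs *needs $N$ queries* if no learner with a smaller budget returns, in every member and with probability at least $1/2$, a policy that is $1/100$-optimal at $s_0$.

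## 3 The Policy Improvement Path as One Equation

Let $z_t=\eta\sum_{i<t}Q_i$. Then $\pi_t=p(z_t)$, where $p(x)(a|s)\propto\pi_0(a|s)e^{x(s,a)}$. Call a sequence $x=(x_1,\dots,x_t)$ with $t\le T$ *admissible* if its increments from $x_0=0$ take values in $[0,\eta]$. Define
$$\Psi_j(x)=\sum_{i<j}\langle p(x_i),x_{i+1}-x_i\rangle,\qquad \Phi_j(x)=\eta j(1-\gamma)r+\gamma P\Psi_j(x),\tag{3}$$
where inner products are over the actions at each state. Summing the Bellman equations along the path gives $z=\Phi(z)$.

At each state, the gradient $J_{ji}$ of $\Psi_j$ with respect to $x_i$ is
$$J_{jj}=p(x_{j-1}),\qquad J_{ji}=p(x_{i-1})-p(x_i)+\Sigma_i(x_{i+1}-x_i)\quad(1\le i<j),\tag{4}$$
where $\Sigma_i=\operatorname{diag}p(x_i)-p(x_i)p(x_i)^\top$. Because the path improves monotonically, these gradients have small total size.

**Proposition 1.** *Let $\eta\le1/(4H)$, let $x$ be admissible, and put $e=\max_i\|x_i-z_i\|$.*

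*(a) At every state and for every $j$, $\sum_i\|J_{ji}\|_1\le1+2\eta+5Te$.*

*(b) If $e\le1/(20HT)$, the Newton step $\nu=(I-\Phi'(x))^{-1}(\Phi(x)-x)$ exists, and $\|x+\nu-z\|\le10HTe^2$.*

*(c) If $f$ satisfies (2) with $\epsilon_0\le1/(30HT^2)$, then $\|Q_t^f-Q_t\|\le3HT\epsilon_0$ for all $t<T$.*

*Proof.* See Section 7.2. □

## 4 Sample-Based Policy Search with Small Steps

### 4.1 Sample Complexity

**Theorem 1.** *Let $\eta\le1/(4H)$, $d\ge1$ and $\alpha=c(dT)^{-4}$, where $c>0$ is a small absolute constant. Assume $\dim_E(\mathcal G_t,\alpha)\le d$ for all $t<T$. Suppose some $f\in\mathcal F$ is $\alpha/(3HT)$-VE on its own path or, more generally, that each $\mathcal G_t$ contains a function within $\alpha$ of $Q_t$.*

*Then Algorithm 1 makes $\tilde O(d^2H^3T^4\alpha^{-2})$ queries to a local simulator. With probability at least $1-\delta$ it returns $\hat\pi$ with*
$$V^*(s_0)-V^{\hat\pi}(s_0)\le\frac{H(B+1)}{\eta T}.$$

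*Proof.* See Section 7.3. □

For $\eta=1/(4H)$ and $T=\lceil4H^2(B+1)/\epsilon\rceil$, this gives an $\epsilon$-optimal policy from $\mathrm{poly}(d,H,B,1/\epsilon,\log(1/\delta))$ queries. The bound does not depend on the number of states. For uniform $\pi_0$, the actions enter only through $B=\log|\mathcal A|$. With linear features, only the $T$ fixed functions $Q_0,\dots,Q_{T-1}$ need to be linear.

### 4.2 Correcting the Targets with Past Policies

The learner keeps a core set $\mathcal C_t$ for each $t$. A pair $u=(s,a)$ is *covered* by $\mathcal C_t$ if
$$|g(u)-g'(u)|\le2\max\{\alpha,\|g-g'\|_{\mathcal C_t}\}\quad\text{for all }g,g'\in\mathcal G_t.$$

To estimate $\nu_j(s,a)$, start a *replay walk* at $(j,s,a)$ with sign $+1$, and repeat two steps.

1. Query $(s,a)$ to obtain $s'$. Add the current sign times $\eta j(1-\gamma)r(s,a)+\gamma\Psi_j(x)(s')-x_j(s,a)$ to the score.
2. Move to $(i,s',a')$ with probability $\gamma|J_{ji}(s',a')|$, and multiply the sign by that of $J_{ji}(s',a')$. Stop with the remaining probability. If these probabilities sum to more than one, stop.

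By (4), the walk usually follows one policy and occasionally switches to an earlier one. We set $\nu_0=0$.

**Algorithm 1** Path-Corrected Policy Search

```
C_0, ..., C_{T-1} ← empty
repeat
    while a pair at a seen state is not covered by some C_t, add it to that C_t
    begin a pass with fresh samples; abandon the pass as soon as the
        simulator returns a state with a pair not covered by some C_t
    x_0 ← 0
    for t = 0, ..., T-1 do
        estimate the action values of p(x_t) on C_t by rollouts
        q ← least-squares fit in G_t to these estimates
        x_{t+1} ← x_t + η q
        estimate ν_t and ν_{t+1} on C_t by replay walks for (x_1, ..., x_{t+1})
        q_t ← least-squares fit in G_t to q + (ν_{t+1} - ν_t)/η on C_t
        x_{t+1} ← x_t + η q_t
    end for
    run validation rollouts of p(x_T) from s_0
until a pass is completed
return p(x_T)
```

**Extension to state values.** Proper value equivalence [7] constrains only state values. These also suffice.

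**Proposition 2.** *In Theorem 1, let each $\mathcal G_t$ instead be a closed class of $[0,1]$-valued state functions containing a function within $\alpha$ of $V_t$. The same guarantee holds with $|\mathcal A|\cdot\mathrm{poly}(d,H,T,\log(|\mathcal A|/\delta))$ queries. The returned policy uses the simulator, within the same bound, at each new state.*

*Proof.* See Section 7.4. □

## 5 Limits of Value Equivalence on the Path

### 5.1 Larger Step Sizes

**Theorem 2.** *There is an absolute constant $K_0$ with the following property. For $K_0/H\le\eta\le1$ and every $T$, there is a family $\mathcal F$ of MDPs, with at most three actions per state and a common $\pi_0$, such that*
$$B=O(H^2+\log T),\qquad\dim_E(\mathcal G_t,2^{-\lfloor H\rfloor})=O(H^4T^2)\quad(t<T),$$
*and $\mathcal F$ needs $\Omega(2^H)$ queries to a generative model. The same dimension bound holds for the state values.*

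*Proof.* See Section 7.7. □

The environment belongs to $\mathcal F$, so (2) holds exactly. For $T=\lceil H^5\rceil$ and large $H$, every hypothesis of Theorem 1 except the step size holds with polynomial $d$, and $H(B+1)/(\eta T)=O(1/H)$. The step size in Theorem 1 is therefore optimal up to a constant factor.

### 5.2 Planning with Linear Features

In the next two results, the features and $\pi_0$ are common to the whole family.

**Theorem 3.** *(a) For all large $d$ there is a family in which every action-value function on the greedy policy iteration path is exactly linear in $d$ features, and which needs $2^{\Omega(d)}$ queries to a generative model.*

*(b) For $\eta\le1$ and $K=\eta H\ge K_0$, there is a family with $B=O(KH)$ in which every $Q_t$, $t\ge0$, is within $2^{-\Omega(K)}$ of the span of $O(K^2)$ features, and which needs $2^{\Omega(K)}$ such queries.*

*Proof.* See Section 7.8. □

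The simulator cannot be dropped either. An *online* learner may only continue its trajectory or restart from $s_0$.

**Proposition 3.** *For every $\eta\le1$ and all large $k$, there is a family with $B=O(k^2)$ in which every $Q_t$ is within $2^{-k}$ of the span of $O(k^2)$ features, and which needs $2^{\Omega(k)}$ online queries.*

*Proof.* See Section 7.9. □

**Discussions.** These results concern queries rather than running time, and the exponents and constants are not optimized. The class in Theorem 2 is nonlinear. For linear features, Theorem 3(b) locates the threshold only up to a factor $\log H$. Theorem 3 and Proposition 3 use exponentially many actions, which Theorem 1 permits.

## 6 Related Work

Analyses of NPG with function approximation bound suboptimality by the errors on the learner's realized iterates [1, 2]. Those iterates depend on the sampling noise, and the standard way to control their errors in advance is to assume realizability for all policies. That assumption gives polynomial complexity with a generative model [9], with local access [19], and online in finite-horizon problems [17]. Model correction on past value functions [12] instead assumes a sufficiently accurate initial transition model.

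The closest positive result is that of Foster et al. [5], who learn finite-horizon MDPs with resets when the *regularized optimal* action values are linear. Using smoothness to make errors enter at second order goes back at least to Grill et al. [6], and temperature annealing is studied in [14]. Müller and Cayci [10] show that continuous-time NPG traces the regularized optima, which motivates (3). Discrete iterates are not regularized optima, and the step size allowed in Theorem 1 does not shrink with $d$ or $T$.

The core sets and the virtual pass follow Yin et al. [19]. The replay walk is an instance of the von Neumann–Ulam method [4]. Theorem 3 and Proposition 3 adapt the leaking complete graph of Wang et al. [15]. Lemma 2 uses the classical horseshoe argument for interval maps. Chaos for multiplicative weights in games was shown in [11].

## 7 Proofs

### 7.1 Basic Identities

Fix a state and put $I_t=\langle\pi_{t+1}-\pi_t,Q_t\rangle$. By (1),
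$$\mathrm{KL}(\pi_t\|\pi_{t+1})+\mathrm{KL}(\pi_{t+1}\|\pi_t)=\eta I_t,\qquad V_{t+1}-V_t=I_t+\langle\pi_{t+1},Q_{t+1}-Q_t\rangle.\tag{5}$$
Thus $I_t\ge0$, and $V_t,Q_t$ are nondecreasing by the policy improvement theorem.

Let $D_t=\sum_{i<t}\mathrm{KL}(\pi_i\|\pi_{i+1})$. Then $D_t-D_{t'}\le\eta(V_t-V_{t'})\le\eta$ for $t'\le t$, and
$$\log\pi_t(a)=\log\pi_0(a)+\eta\sum_{i<t}(Q_i(a)-V_i)-D_t.\tag{6}$$
Define the regret $R_t=\eta\sum_{i<t}(V^*-V_i)$. At an optimal action, (6) gives $\|R_t\|\le\gamma\|R_t\|+B+\eta$. Monotonicity then gives the bound of [1]:
$$\|V^*-V_T\|\le H(B+\eta)/(\eta T).\tag{7}$$
We also use the standard estimates
$$\max_s\|p(x)-p(x')\|_1\le\|x-x'\|,\qquad\|V^{p(x)}-V^{p(x')}\|\le H\|x-x'\|,\tag{8}$$
and the second of these for action values.

### 7.2 Proof of Proposition 1

*Proof.* (a) First take $x=z$. Put $Y=\log(\pi_i/\pi_{i-1})$ and $\bar Y=\langle\pi_i,Y\rangle=\mathrm{KL}(\pi_i\|\pi_{i-1})$. Since $\eta\Sigma_iQ_{i-1}=\pi_i(Y-\bar Y)$, for $i<j$ we have
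$$J_{ji}=\pi_i(e^{-Y}-1+Y)-\bar Y\pi_i+\eta\Sigma_i(Q_i-Q_{i-1}).$$
The first vector is nonnegative with total mass $\bar Y$. As $Q_i\ge Q_{i-1}$, (5) gives
$$\|J_{ji}\|_1\le2\bar Y+2\eta\langle\pi_i,Q_i-Q_{i-1}\rangle\le2\eta(V_i-V_{i-1}).$$
These terms sum to at most $2\eta$, and $\|J_{jj}\|_1=1$.

Now consider one summand of $\Psi_j$. Its second derivative in unit directions $(u,v)$ and $(u',v')$ is
$$\mathrm{Cov}(u,v'-u')+\mathrm{Cov}(u',v-u)+\mathbb E[(u-\mathbb Eu)(u'-\mathbb Eu')(w-\mathbb Ew)],$$
where $w=x_{i+1}-x_i$ and expectations are under $p(x_i)$. Its absolute value is at most $2+2+\eta\le5$. So $\Psi_j'$ is $5T$-Lipschitz on the convex set of admissible sequences, which proves (a).

(b) By (a), $\|\Phi'(x)\|\le1-1/(4H)$. Since $z=\Phi(z)$,
$$(I-\Phi'(x))(x+\nu-z)=\Phi(x)+\Phi'(x)(z-x)-\Phi(z).$$
The right side has norm at most $\frac52Te^2$, and the inverse has norm at most $4H$.

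(c) Let $x_t=\eta\sum_{i<t}Q_i^f$ and $e_t=\max_{i\le t}\|x_i-z_i\|$. Each $Q_i^f$ has Bellman residual at most $2\epsilon_0$ for $\pi_i^f$, so $\|x-\Phi(x)\|\le T\epsilon_0/(2H)$.

Suppose $e_t\le2T\epsilon_0$. Then (8) gives $\|Q_t^f-Q_t\|\le3HT\epsilon_0$, so $e_{t+1}\le3T\epsilon_0$. Expanding $\Phi$ at $z$,
$$e_{t+1}\le\Big(1-\frac1{2H}\Big)e_{t+1}+\frac52Te_{t+1}^2+\frac{T\epsilon_0}{2H}.$$
Since $\frac52Te_{t+1}\le1/(4H)$, we get $e_{t+1}\le2T\epsilon_0$. Induction completes the proof. □

### 7.3 Proof of Theorem 1

*Proof.* By Proposition 1(c), each $\mathcal G_t$ contains some $g_t^\circ$ within $\alpha$ of $Q_t$. Put $\bar d=d\lceil\log_2(1/\alpha)\rceil$ and $\Lambda=20\sqrt{\bar d}$. For small enough $c$,
$$10T^3\Lambda^4\alpha\le1.\tag{9}$$

*Core sets.* An uncovered pair is $\varepsilon$-independent of $\mathcal C_t$ for some $\varepsilon=2^j\alpha<1$ with $j\ge0$. Each scale accounts for at most $d$ additions. Hence $|\mathcal C_t|\le\bar d$, and there are at most $T\bar d+1$ passes.

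*Fits.* Suppose the targets on $\mathcal C_t$ are within $a\ge\alpha$ of $Q_t$. Their least-squares fit $g$ satisfies $\|g-g_t^\circ\|_{\mathcal C_t}\le4a\sqrt{\bar d}$. Therefore
$$|g-Q_t|\le9a\sqrt{\bar d}\le\Lambda a\quad\text{on pairs covered by }\mathcal C_t.\tag{10}$$

*The virtual pass.* Fix the core sets of a pass. Couple it with a virtual pass that is never abandoned and that overwrites each fit for index $t$ by $Q_t$ on pairs not covered by $\mathcal C_t$. The two passes make identical queries until the real one is abandoned. In the virtual pass, (10) holds everywhere.

We show by induction that the virtual pass has $\|q_t-Q_t\|\le\Lambda\alpha$. Assume this for earlier indices, so that $\|x_i-z_i\|\le\eta T\Lambda\alpha$ for $i\le t$. Estimate the action values of $p(x_t)$ to accuracy $\alpha$. By (8), these targets are within $T\Lambda\alpha/2$ of $Q_t$. By (10), the sequence with the provisional $x_{t+1}$ has error
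$$e\le\eta T\Lambda^2\alpha\le1/(20HT).$$
Proposition 1(b) and (9) now give
$$\Big\|q+\frac{\nu_{t+1}-\nu_t}{\eta}-Q_t\Big\|\le\frac{20HTe^2}{\eta}\le5T^3\Lambda^4\alpha^2\le\frac\alpha2.$$
Estimate $\nu_t$ and $\nu_{t+1}$ to accuracy $\eta\alpha/4$. The corrected targets are then within $\alpha$ of $Q_t$, and (10) closes the induction.

*Sampling.* The expected score of a replay walk is the Neumann series $\sum_{l\ge0}\Phi'(x)^l(\Phi(x)-x)=\nu$. Each increment is at most $\eta T$ in absolute value. By Proposition 1(a), the continuation probability is at most $1-1/(4H)$.

Truncate all walks and rollouts at $L=\lceil4H\log(32HT/\alpha)\rceil$ steps. The bias of a walk is then at most $\eta\alpha/8$. By Hoeffding's inequality, $\tilde O(L^2T^2\alpha^{-2})$ repetitions per estimate give all the required accuracies, in all passes, with probability $1-\delta/2$. There are $O(T^2\bar d^2)$ estimates, which gives the query bound.

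*Validation.* Use $\tilde O(1/\alpha)$ rollouts of length $L$. Suppose the virtual final policy meets a state with an uncovered pair within $L$ steps with probability above $\alpha$. Then some rollout meets one and the real pass is abandoned, except with probability $\delta/2$ over all passes.

In a completed pass, the real and virtual policies agree at fully covered states. Their values at $s_0$ thus differ by at most $\alpha+\gamma^L\le2\alpha$. By (8), the virtual value is within $T\Lambda\alpha/4$ of $V_T(s_0)$. These errors total at most $1/T$, and (7) finishes the proof. □

### 7.4 Proof of Proposition 2

*Proof.* Core sets now consist of states. For each $s$, adjoin a fictitious pair with zero reward that leads to $s$. Its action value is $\gamma V^\pi(s)$, so both estimators above supply targets for $V_t(s)$.

Given a fit $v$, define $q(s,a)$ as the average of $(1-\gamma)r+\gamma v(s')$ over $\tilde O(\alpha^{-2})$ fresh samples. Draw these at first use and store the average. Abandon the pass when an uncovered state is returned.

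In the virtual pass, overwrite $v$ by $V_t$ on uncovered states. Also replace every *bad* average, meaning one more than $\alpha$ from its mean, by its mean. Targets of accuracy $a$ on the fictitious pairs then give $\|q-Q_t\|\le9a\sqrt{\bar d}/\gamma+\alpha\le\Lambda a$, so the induction is unchanged.

At first use, the samples of an average are independent of the history. By Hoeffding's inequality and a union bound, no bad average is used, with high probability. For validation, condition on all stored and future averages. The real and virtual policies can differ only at states with a bad average or an uncovered sampled successor. A validation rollout that meets such a state either uses a bad average or abandons the pass, so the same argument applies. Finally, each new state requires at most $2T|\mathcal A|$ averages. □

### 7.5 Tools for the Lower Bounds

We specify an action by writing $Q=c_0+\sum_jc_jV(s_j)$, with nonnegative coefficients of sum at most $\gamma$. Such an action has zero reward. It moves to $s_j$ with probability $c_j/\gamma$, to an absorbing state of value $1$ with probability $c_0/\gamma$, and otherwise to an absorbing state of value $0$.

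A *gate* is a state with two actions, of values $1$ and $0$, and initial log-odds $-\theta$. Its value is $G_t(\theta)=\sigma(\eta t-\theta)\le e^{\eta t-\theta}$, where $\sigma$ is the logistic function.

Suppose two states have the same initial policy, and their action values differ by at most $E_t$ at time $t$. By (8), their values differ by at most
$$E_t+\eta\sum_{i<t}E_i.\tag{11}$$
We use this together with $\eta\sum_{i<t}e^{\eta i}\le e^{\eta t}$.

**Lemma 1.** *Let $m$ MDPs $M_\omega$ share their rewards with a reference MDP, and give them disjoint sets of special pairs. Suppose that, off its special pairs, the transitions of $M_\omega$ are within $1/m$ of the reference in total variation. If no policy is $1/100$-optimal in two members, the family needs $(m-2)/4$ queries.*

*Proof.* Draw $\omega$ uniformly and couple the run in $M_\omega$ with the run in the reference. With $N$ queries, the reference run meets a special pair with probability at most $N/m$. Its output is good for $M_\omega$ with probability at most $1/m$. The coupling otherwise fails with probability at most $N/m$. So the success probability is at most $(2N+1)/m$. □

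### 7.6 Amplifying an Invisible Bit

Fix $\beta=10^{-6}$ and $y=(1+8\beta)/3$. A state $w$ with $V^*(w)=y$ is *settled at $\tau$* if
$$y-V_t(w)\le\tfrac\beta2e^{-\beta\eta(t-\tau)}\quad\text{for all }t\ge\tau.$$
In that case $0\le R_t(w)-R_\tau(w)\le1$ for $t\ge\tau$.

**Lemma 2.** *Let $\eta\le1$, $K=\eta H\ge K_0$ and $n\ge1$. There are MDPs $M^+$ and $M^-$ on the same $O(n)$ states, with at most three actions, the same rewards, and the same $\pi_0$ with $B=O(nH)$. Their transitions differ by at most $2^{-n}$ in total variation. In both, a state $w$ is settled at a time $\tau=O(nH/\eta)$, and $R^-_\tau(w)-R^+_\tau(w)\ge c_1K$ for an absolute constant $c_1>0$.*

*Proof.* Let $b(v)=\frac14(\sigma(v+2)-\sigma(v-2))$. It is unimodal, has integral $1$, is at most $1/4$, and is at least $1/6$ on $[-1,1]$. Choose $v^*\ge1$ such that $b(v)\le\beta$ for $|v|\ge v^*$. Put
$$X=\beta v^*+3+\log(1/\beta),\qquad\Gamma=2X/\beta.$$
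We take $K_0$, and hence $H\ge K_0$, large in terms of these constants.

We build an MDP in which a single transition law depends on a seed $\xi\in[0,1]$. Stage $j$ provides a state $w_j$, a time $\tau_j=O((j+1)H/\eta)$, a number $\bar R_j$, and $2^j$ closed seed intervals with disjoint interiors. On each interval, $w_j$ is settled at $\tau_j$, and the *signal*
$$x=(R_{\tau_j}(w_j)-\bar R_j)/4$$
has range exactly $[-X,X]$. The signal is continuous in $\xi$.

*Base.* Give $w_0$ one action, with $Q=y-\xi/4+(\xi/4)G(64X)$. It is settled at $\tau_0=\lceil(64X+\log(1/\beta))/\eta\rceil$. Its regret at that time is linear in $\xi$ with slope at least $8X$. Take $\bar R_0=4X$ and restrict the seed interval accordingly.

*Next stage.* Put $\theta=\eta\tau_j+\Gamma$ and $v_t=\eta t-\theta$. The new state $w$ has two exits,
$$Q(1)=\tfrac14V(w_j)+\tfrac14G(\theta+2),\qquad Q(2)=\tfrac y4+\beta+\tfrac14G(\theta-2).$$
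Their optimal values are $y-2\beta$ and $y-\beta$. Action 3 is a self-loop with reward $y$, so $V^*(w)=y$.

The gap between the exits is
$$g_t=Q_t(2)-Q_t(1)=\beta+\tfrac14(y-V_t(w_j))+b(v_t)>0.$$
Hence $\ell_t=\log(\pi_t(2)/\pi_t(1))$ increases. Choose $\ell_0=-\beta\theta-\bar R_j/4$. Since $\eta\sum_tb(v_t)\le5/4$,
$$0\le\ell_t-x-\beta v_t\le2\qquad(t\ge\tau_j).\tag{12}$$
Let $t_1$ be the first time with $v_t\ge\Gamma$. Then $\ell_{\tau_j}\le\log\beta$ and $\ell_{t_1}\ge0$. Both exits are worth at least $y-3\beta$ at time $t_1$.

*The self-loop.* Write $p_t=\pi_t(3)$, and let $\bar Q_t$ be the mean action value conditional on exiting. Then $V_t\ge\bar Q_t$, and
$$(y-V_t)/H=Q_t(3)-V_t=(1-p_t)(Q_t(3)-\bar Q_t).\tag{13}$$
Applying (6) to actions 3 and 2 gives
$$\log p_t=\log p_0+R_t(w)/H-D_t,\qquad\log p_t-\tfrac1H\log\pi_t(2)=\lambda_t-\gamma D_t,\tag{14}$$
where
$$\lambda_t=\log p_0-\tfrac1H\log\pi_0(2)+\tfrac\eta H\sum_{i<t}(y-Q_i(2)).$$
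The sequence $\lambda_t$ does not depend on $\xi$, and its increments lie in $[\beta\eta/H,\eta/H]$.

Choose $p_0$ so that $\lambda_{t_1}=-1$. This is possible because $\lambda_0$ ranges over $\mathbb R$ as $p_0$ ranges over $(0,1)$. Since $0\le D_t\le1$, (14) yields
$$p_t\le e^{-1-\beta\eta(t_1-t)/H}\quad(t\le t_1),\qquad1-p_t\le2e^{2H-\beta\eta(t-t_1)}\quad(t\ge t_1).$$
As $0\le\bar R_j\le\eta\tau_j$, all initial probabilities at $w$ and its gates are at least $e^{-O(\eta t_1)}$.

Set $\tau=t_1+\lceil3H/(\beta\eta)\rceil=\tau_j+O(H/\eta)$. By (13), $w$ is settled at $\tau$. By (14),
$$|R_\tau(w)+H\log p_0-HD_\tau|\le1.\tag{15}$$
The self-loop thus multiplies $D_\tau$ by $H$.

*Dependence of $D_\tau$ on the signal.* We have $\mathrm{KL}(\pi_t\|\pi_{t+1})=\log\mathbb E_{\pi_t}e^{\eta(Q_t-V_t)}$. Because $1+u+u^2/3\le e^u\le1+u+u^2$ on $[-1,1]$, this lies between $\eta^2\mathrm{Var}_t/4$ and $\eta^2\mathrm{Var}_t$, where
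$$\mathrm{Var}_t=(1-p_t)\sigma'(\ell_t)g_t^2+p_t(1-p_t)(Q_t(3)-\bar Q_t)^2.$$

If $x=0$, there are at least $1/\eta$ times with $|v_t|\le1$. At these times $|\ell_t|\le3$, $g_t\ge1/6$ and $p_t\le1/2$. Hence $D_\tau\ge\eta\sigma'(3)/288\ge100\beta\eta$.

If $x=\pm X$, we split $D_\tau$ into three parts.

- The times $t\ge t_1$ contribute at most $\eta(y-V_{t_1})\le3\beta\eta$.
- Before $t_1$, by (13), the second variance term contributes at most $4\eta^2H^{-2}\sum_{t<t_1}p_t\le4\eta/(\beta H)\le\beta\eta$.
- The first variance term contributes at most $3\eta\sum_tg_t(\sigma(\ell_{t+1})-\sigma(\ell_t))$. In this sum, times before $\tau_j$ give at most $\beta$. Later times with $|v_t|\ge v^*$ have $g_t\le3\beta$ and give at most $3\beta$. The remaining times give at most $\beta$, by (12) and the choice of $X$.

Altogether $D_\tau\le19\beta\eta$.

*Doubling.* Put $\bar R_{j+1}=-H\log p_0+60\beta K$. By (15), the new signal is at least $X$ when $x=0$, and at most $-X$ when $x=\pm X$. Each old interval contains a zero of $x$ between seeds with $x=-X$ and $x=X$. By continuity, it contains two subintervals with disjoint interiors on which the new signal has range exactly $[-X,X]$. This completes the stage.

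After $n$ stages, some interval has length at most $2^{-n}$. Add one more stage. In that interval, take a seed with $x=X$ for $M^+$ and a seed with $x=0$ for $M^-$. By (15), their regrets differ by at least $81\beta K-2\ge40\beta K$. □

### 7.7 Proof of Theorem 2

*Proof.* Apply Lemma 2 with $n=\lfloor H\rfloor$, so that $\gamma^n\ge1/3$.

*From regret to value.* Add a state $o$ with $Q(1)=V(w)/4$ and $Q(2)=y/4+\Delta$, where $\Delta=1/(4T)$. Give action 2 initial log-odds $\ell_0=-(R_\tau^+(w)+R_\tau^-(w))/8$. Then $\ell_t=\ell_0+\Delta\eta t+R_t(w)/4$. For $\tau\le t\le T$, this is at least $3$ in $M^-$ and at most $-2$ in $M^+$. Also,
$$V_t(o)=y/4+\Delta\sigma(\ell_t)-\tfrac14(1-\sigma(\ell_t))(y-V_t(w)).$$
Put $\tau^*=\tau+\lceil\log(4T)/(\beta\eta)\rceil$. Since $w$ is settled,
$$V_t^-(o)-V_t^+(o)\ge1/(8T)\qquad(\tau^*\le t\le T).\tag{16}$$
The optimal value of $o$ is the same in both MDPs.

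*The family.* Fix $\omega\in\{\pm1\}^n$. For $j\le n$ and $a\in\{\pm1\}$, include a copy of $M^+$ if $a=\omega_j$, and of $M^-$ otherwise. Call its output state $o_{j,a}$. Let $s_0$ be the root of a deterministic binary tree of depth $n$, with zero rewards and uniform $\pi_0$. A leaf $u\in\{\pm1\}^n$ has one action, with
$$Q=\frac1{4n}\sum_jV(o_{j,u_j})+\frac12\mathbf 1[u=\omega]\,G(\eta\tau^*+2n).$$
A $1/100$-optimal policy must reach leaf $\omega$ with probability above $1/2$. Apply Lemma 1 with that leaf as the special pair. The reference has no gate term, and all its copies are $M^-$. This gives the query bound.

*Values on the path.* For a node $u$ of depth $h$, let $m_\omega(u)$ count its disagreements with the first $h$ bits of $\omega$. Put $\kappa_t=(V_t^+(o)-V_t^-(o))/(4n)$. Then
$$V_t(u)=c_{t,h}-\gamma^{n-h}\kappa_t\,m_\omega(u)+\zeta_{t,h}\mathbf 1[m_\omega(u)=0],$$
with coefficients independent of $u$ and $\omega$. Without the gate, this follows by backward induction, since the gap between the agreeing and disagreeing child is the same at every node of a level. The gate affects only the prefixes of $\omega$, and by symmetry its effect does not depend on $\omega$.

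For $t<\tau^*$, applying (11) once per level gives $|\zeta_{t,h}|\le2^ne^{-2n}\le2^{-n-1}$. For $\tau^*\le t\le T$, we have $|\zeta_{t,h}|\le1$ and (16). So, for each $t$, the tree pairs fall into $n+1$ groups. On each group the class has the form
$$c-\kappa\,m_\omega(u)+\zeta\mathbf 1[m_\omega(u)=0],\qquad|\zeta|\le\max\{2^{-n-1},96nT|\kappa|\}.$$

*Eluder dimension.* An independent sequence has no repeated points, and there are $O(n^2)$ pairs outside the tree. Consider an $\varepsilon$-independent sequence within one group, with $\varepsilon\ge2^{-n}$. Let $\omega,\omega'$ witness the independence of $u$. Then $m_\omega(u)\ne m_{\omega'}(u)$ and $\varepsilon<n|\kappa|+|\zeta|$, which implies $\varepsilon<97nT|\kappa|$.

The difference $m_\omega-m_{\omega'}$ is a linear functional of the node. Apart from the prefixes of $\omega$ and $\omega'$, every predecessor on which it is nonzero contributes at least $\kappa^2$ to the squared distance. It is therefore nonzero on at most $N=(97nT)^2+2$ predecessors.

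Keep $N+1$ buckets, and put each new node into a bucket on which its functional vanishes. Every bucket stays linearly independent, so the sequence has length at most $n(N+1)$. Summing over the groups gives $O(n^4T^2)$. The argument for state values is identical. □

### 7.8 Proof of Theorem 3

*Proof.* By Hoeffding's inequality, there are $\chi_0,\dots,\chi_m\in\{\pm1\}^k$ with $|\langle\chi_a,\chi_b\rangle|\le k/20$ for $a\ne b$, where $k=\Theta(\log m)$ and $m\le2^k$. Let $u_a=(\sqrt{0.1},\sqrt{0.9/k}\,\chi_a)$, a unit vector. Put $\kappa_{ba}=\langle u_b,u_a\rangle\in[0.05,0.15]$ for $a\ne b$, and $\kappa_{bb}=0$.

The main states are $\circ,0,1,\dots,m$, with $s_0=0$. Their actions are $1,\dots,m$, and $\pi_0$ is uniform on them. For $\omega\in\{1,\dots,m\}$, define
$$Q(\circ,a)=h(a)+\tfrac14V(\circ),\qquad Q(b,a)=Q(\circ,a)+\kappa_{ba}U(a).$$
Here $U(a)=V(a)-V(\circ)$ for $a\ne\omega$, and $U(\omega)=G$ is the value of a gate. The coefficients are nonnegative because $\kappa_{ba}\le1/4$. No transition enters state $\omega$.

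The hint $h(a)$ will be linear in $u_a$. If
$$|U_t(a)-\langle u_a,u_\omega\rangle G_t|\le\epsilon_0\quad\text{for all }a,\tag{17}$$
then $Q_t$ is within $\epsilon_0$ of the span of the features $(u_a,\kappa_{ba}u_a)$, where $\kappa_{\circ a}=0$. All other pairs receive indicator features.

(a) Take $h(a)=\langle u_a,u_\omega\rangle/(2m)$, and start the gate on its zero action. Then $U_0=0$, so $\pi_1$ opens the gate and plays $\omega$ at every main state. Hence $U_1(a)=\langle u_a,u_\omega\rangle$.

Action $\omega$ remains greedy at $\circ$. At each numbered state $b\ne\omega$, it leads by at least $0.05-0.15^2>1/40$. Thus $Q_t=Q_1=Q^*$ for $t\ge1$, and (17) holds exactly, with $O(k)$ features. Apply Lemma 1, with the pairs using action $\omega$ as the special pairs. The reference has no hint and no special action.

(b) Use Lemma 2 with $n=\lceil\log_2m\rceil$. For $j\le k$ and $\iota=\pm1$, include a copy of $M^+$ if $\iota=\chi_\omega(j)$, and of $M^-$ otherwise. Set
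$$h(a)=\frac1{4k}\sum_jV(w_{j,\chi_a(j)}).$$
For all $t\ge\tau$, the logit of $\omega$ at $\circ$ leads every other logit by at least $c_2K$, where $c_2>0$ is absolute. Take $m=\lfloor e^{c_2K/2}\rfloor$ and $\epsilon_1=3/m$. Choose the gate so that $e^{\eta\tau-\theta}=80\epsilon_1\le1/2$.

Let $E_t=\max_a|U_t(a)|$. By (11), $|U_t(b)|\le0.15(E_t+\eta\sum_{i<t}E_i)$ for $b\ne\omega$. Induction gives $E_t\le e^{\eta t-\theta}$. So (17) holds up to time $\tau$ with $\epsilon_0=160\epsilon_1$. By then, the terms $\kappa_{ba}U(a)$ have changed each logit lead by less than $1$.

For $t\ge\tau$, suppose $\omega$ leads by $c_2K-1$ at every $b\ne\omega$. The other actions then have total probability at most $\epsilon_1$, so (17) holds with error $2\epsilon_1$. Since $G_t\ge40\epsilon_1$,
$$\kappa_{b\omega}G_t-\kappa_{ba}U_t(a)\ge0.0275G_t-0.3\epsilon_1\ge0\qquad(a\ne\omega).$$
The lead therefore persists, and (17) holds for all $t$.

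Letting $t\to\infty$ and using (7), the optimal gap at $s_0$ is at least $1/40$. There are $O(kn)=O(K^2)$ features, and $B=O(KH)$. Lemma 1 applies as before, with all reference copies equal to $M^-$. □

### 7.9 Proof of Proposition 3

*Proof.* Keep $u_a$ and $\kappa_{ba}$ from Section 7.8. The main states are $(h,b)$ with $0\le h\le k$ and $b\in\{\circ,1,\dots,m\}$. Take $s_0=(k,\circ)$ and $\pi_0$ uniform on these states. Let $G^h$ be a gate with $\theta_h=200k(h+1)$, and put $G^{-1}=1$ and $\theta_{-1}=0$. Define
$$Q((h,b),a)=\tfrac14Y^h(a)+\kappa_{ba}G^h,\qquad Y^0(a)=\langle u_a,u_\omega\rangle.$$
For $h\ge1$, let $Y^h(a)=V(h-1,a)$ if $a\ne\omega$, and $Y^h(\omega)=V(h-1,\circ)+G^{h-1}$.

We claim that, for all $h$, $a$ and $t$,
$$\big|Y^h_t(\omega)-Y_t^h(a)-(1-\langle u_a,u_\omega\rangle)G_t^{h-1}\big|\le2^{-k}.\tag{18}$$
The left side is zero for $h=0$. To pass from $h$ to $h+1$, we must show for $b\ne\omega$ that
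$$|V_t(h,b)-V_t(h,\circ)-\kappa_{b\omega}G_t^h|\le2^{-k}.$$
For $\eta t\le\theta_h-k$, this follows from (11).

For later times, note that by (18) and $G^h_t\le G_t^{h-1}$, action $\omega$ always leads in value by at least $G_t^{h-1}/16-2^{-k}$ throughout layer $h$. This lead is at least $1/40$ once $\eta t\ge\theta_{h-1}$. Summing over time, the logit of $\omega$ leads by at least $3k$ when $\eta t\ge\theta_h-k$. Both states then play $\omega$ with probability at least $1-2^{-k-1}$, which proves the claim.

By (18), one block of features $(u_a,\kappa_{ba})$ per layer, together with indicators for the remaining pairs, approximates every $Q_t$ within $2^{-k}$. Letting $t\to\infty$, the optimal gap at $s_0$ is at least $1/40$.

Take a reference MDP with $Y^0=0$ and no special action. In it, an episode reaches layer $0$ with probability at most $(4\gamma)^{-k}\le1/m$. The run in $M_\omega$ can be coupled with the reference run until layer $0$ is reached or $\omega$ is played. As in Lemma 1, $N$ online queries succeed with average probability at most $(2N+1)/m$, and $m=2^{\Omega(k)}$. □
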